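# Data-Efficient Quickest Outlying Sequence Detection in Sensor Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors report to a fusion center, and at an unknown time the observations at an unknown subset of them change in distribution. The change is to be detected under constraints on false alarms and on each sensor's sampling and transmission rates. Banerjee and Veeravalli showed that, for a fixed network with fixed budgets, the last two constraints cost nothing to first order. Here the size of the network, the size of the affected subset and both budgets may all vary with the false alarm rate. Lower and upper bounds on the delay are proved that are uniform in these parameters. They give the minimax delay to first order over a wide range that includes the fixed network, and they show when each budget starts to cost delay. The upper bound is achieved by one algorithm that does not know how many sensors are affected. In a Gaussian example, the two algorithms of Banerjee and Veeravalli are slower than this algorithm by a factor that can be arbitrarily large.

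## I. Introduction

A network that watches for a rare event spends almost all of its life waiting. Its sensors should therefore sleep most of the time, and transmit even less often than they sample. This matters most in large networks: if $L$ sensors share one channel, each may be allowed only a fraction $1/L$ of the time slots.

The standard framework for such problems is minimax quickest change detection (QCD) [3], [4], [5]. When an unknown subset of the sensors is affected, local CuSum statistics can be fused by their maximum [6], their sum [7], or a thresholded sum [8]. Banerjee and Veeravalli [1] added explicit budgets for sampling and transmission. Using the DE-CuSum algorithm of [2], they proved that the delay of an unconstrained observer who knows the subset can still be matched to first order. Their theorem holds the network and the budgets fixed as the false alarm rate $\alpha$ tends to zero.

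Two other lines of work are close to ours; see [13] for a survey. For a fixed, fully observed network, Fellouris and Sokolov [9] obtained optimality up to an additive constant, and low-rate communication with all sensors affected is studied in [10]. For a growing network, Chan [11] treated a Gaussian mean shift. He found the sharp constant when the delay is logarithmic in $L$, and the exponent when it is polynomial. Gong, Kipnis and Xie [12] analyzed higher criticism in a heteroscedastic Gaussian model. In [9], [11] and [12] every stream is sampled and reported in every slot. To our knowledge, the optimal delay of a growing network under the two budgets of [1] has not been determined, even for Gaussian data.

In this paper we determine it. Suppose that $m$ of $L$ identical sensors are affected, and that each sensor has sampling budget $\beta$ and transmission budget $\sigma$. Put
$$a=|\log\alpha|,\qquad \lambda=\log\frac Lm,\qquad \mu=\log^+\frac{\beta m}{a},\qquad s=\log^+\frac\beta\sigma .$$
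Under the conditions of Corollary 5.1, the minimax delay is asymptotic to
$$T=\begin{cases}\max\{a/m+\lambda,\ s\}/I, & \beta m<a,\\[2pt] \displaystyle\min_{0\le w\le\mu}N\big(\max\{s,\ \lambda-\mu+2w\},\,w\big), & \beta m\ge a.\end{cases}$$
Here $I$ is the K-L divergence, and $N$ is the function of the Rényi divergences defined in (1). We allow finitely many types of sensors, so the limit found in [1] is a special case, as is Chan's constant. When $\beta m<a$ and $\beta T$ stays bounded, we find the order of the delay but not its constant.

Several ingredients are borrowed. Sampling until a log likelihood ratio becomes negative is the idea behind DE-CuSum [2], and censoring is due to [18]. Our fusion statistic is a Poisson form of the Berk–Jones statistic [16], whose value for sparse signals was shown in [17]. Sequential fusion of p-values appears in [12]. Fixed-sample sparse mixtures with general distributions are analyzed in [14], [15]. Our lower bound starts from the window argument of Lai [5]. The main work is to carry the two budgets through that argument for arbitrary policies, and to find a censoring rule that meets the resulting bound.

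## II. The DE-Censor Algorithms and Tests on a Single Sequence

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on a tolerance $\varepsilon\in(0,1)$, the number of sensor types, and the densities. "Large" means larger than such a constant.

In the algorithms of [1], each sensor runs DE-CuSum and transmits its statistic when it exceeds a local threshold. DE-Censor-Max stops when the maximum of the received values exceeds a threshold $A\ge0$. DE-Censor-Sum does the same with their sum. The delay metrics below are recalled in Section III.

**Theorem 2.1** ([1], with the threshold of [7]). *Fix a network and positive budgets, and let $I_\ell$ be the K-L divergence at sensor $\ell$. DE-Censor-Sum can be designed to meet the constraints so that, for each affected subset $\kappa$,*
$$\mathsf{WADD}_\kappa\sim\mathsf{CADD}_\kappa\sim\frac{|\log\alpha|}{\sum_{\ell\in\kappa}I_\ell}\qquad\text{as }\alpha\to0.$$
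*This matches the lower bound of [5].*

In a large network, the alarm may be caused by a few affected sensors whose data are unusually convincing. We therefore need some facts about tests of small power.

Let $\mathsf P_i$ be the law of i.i.d. observations with density $f_i$, and let $Z_t$ be the log likelihood ratio of the first $t$ of them. We assume that $I=D(f_1\|f_0)$ and $D(f_0\|f_1)$ are positive and finite. Then $\tau_-=\inf\{t\ge1:Z_t<0\}$ satisfies $\mathsf E_0\tau_-<\infty$ and $p:=\mathsf P_1(\tau_-=\infty)>0$ [22]. We also assume that the Rényi divergence
$$D(\theta)=\frac1{\theta-1}\log\mathsf E_0e^{\theta Z_1},\qquad\theta>1,$$
is finite at some $\theta_0>1$. It is nondecreasing and tends to $I$ as $\theta\downarrow1$.

With $\theta'=\theta/(\theta-1)$, define
$$N(v,w)=\sup_{\theta>1}\frac{(v-\theta'w)^+}{D(\theta)},\qquad v,w\ge0. \tag{1}$$
This function is lower semicontinuous, nondecreasing in $v$, and nonincreasing in $w$. For $x\ge0$,
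$$\begin{gathered}N(v,0)=v/I,\qquad N(w,w)=0,\qquad N(v+x,w)\le N(v,w)+x/I,\\ v\le D(\theta_0)N(v,w)+\theta_0'w.\end{gathered}\tag{2}$$

Let $\pi_t(u)$ be the power of the Neyman–Pearson test of size $u$ based on $t$ observations. Part (b) of the next lemma is a uniform form of the strong converse exponent of [19], [20].

**Lemma 2.1.** *There are constants $C_0$ and $t_0$ such that, for all $v,w,x\ge0$:*

*(a) $N(v+x,(w-x)^+)\le(1+\varepsilon/2)N(v,w)+C_0x$.*

*(b) If $t\ge(1+\varepsilon)N(v,w)+\varepsilon w+t_0$, then $\pi_t(e^{-v})\ge e^{-w}/2$.*

*Proof.* (a) Choose $\theta_1>1$ with $D(\theta_1)\le(1+\varepsilon/2)I$. For $\theta\ge\theta_1$, the change of arguments increases the $\theta$-term of (1) by at most $(1+\theta_1')x/I$. For $\theta<\theta_1$, the $\theta$-term is at most $1+\varepsilon/2$ times the $\theta_1$-term, because $\theta'>\theta_1'$ and $D(\theta)\ge I$.

(b) Let $H(r)=\sup_{\theta>1}(r-D(\theta))^+/\theta'$, which is 1-Lipschitz. Fix $r\ge0$ and put $x=r-H(r)$. Cramér's theorem for closed half-lines [21, Cor. 2.2.19] gives
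$$\lim_t\frac1t\log\mathsf P_1(Z_t\ge tx)=-\sup_{\theta>1}(\theta-1)(x-D(\theta))^+\ge-H(r).$$
The inequality holds because $(\theta-1)(r-D(\theta))\le\theta H(r)$. Reject only on $\{Z_t\ge tx\}$, randomizing so that the power is $\min\{\mathsf P_1(Z_t\ge tx),e^{-tH(r)}\}$. The size is at most $e^{-tx}$ times the power, hence at most $e^{-tr}$. Therefore
$$\liminf_t t^{-1}\log\pi_t(e^{-tr})\ge-H(r). \tag{3}$$

Now let $t,v,w$ be as in (b). By (a), there is a constant $c$ with $N(v,(w-ct)^+)\le(1-c)t$.

If $w\le ct$, this says that $v\le(1-c)It$. The test $\{Z_t\ge v\}$ has size at most $e^{-v}$, and for large $t$ its power is at least $1/2$.

If $w>ct$, it implies $H(v/t)\le w/t-c$. By (2), $v/t\le C$, so rounding $v/t$ up to a multiple of $c/2$ gives one of finitely many values $r$. By (3), for large $t$ we have $\pi_t(e^{-v})\ge e^{-t(H(r)+c/2)}\ge e^{-w}$. ∎

## III. Problem Formulation and a Uniform Lower Bound

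### A. Formulation

There are $J$ types of sensors. The $L_j\ge1$ sensors of type $j$ share densities $f_{0,j},f_{1,j}$ as in Section II, and budgets $\beta_j,\sigma_j\in(0,1]$. Quantities from Section II carry the subscript $j$. Only $J$ and the densities are held fixed.

At time $\gamma$, the density switches from $f_{0,j}$ to $f_{1,j}$ at the sensors in a nonempty set $\kappa$. The observations $X_{n,\ell}$ are independent. Their law is $\mathbb P^\kappa_\gamma$, or $\mathbb P_\infty$ if there is no change. The *profile* of $\kappa$ is $(m_1,\dots,m_J)$, where $m_j$ counts its sensors of type $j$.

We consider the policies of [1], with randomization allowed. In each slot, fresh coins (private or shared) are tossed independently of the data. Sensor $\ell$ uses the coins and its own earlier samples to decide whether to take $X_{n,\ell}$. It then sends a function of the coins and its samples, or stays silent. Let $S_{n,\ell}$ and $M_{n,\ell}$ be the indicators of sampling and sending. The alarm time $\tau$ is a stopping time of the messages and the coins. As in [1], there is no feedback.

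Let $\mathcal F_n$ be generated by the data and coins up to time $n$. The metrics are $\mathsf{FAR}=1/\mathbb E_\infty\tau$,
$$\mathsf{CADD}_\kappa=\sup_\gamma\mathbb E^\kappa_\gamma[\tau-\gamma\mid\tau\ge\gamma]\ \le\ \mathsf{WADD}_\kappa=\sup_\gamma\operatorname{ess\,sup}\mathbb E^\kappa_\gamma[(\tau-\gamma)^+\mid\mathcal F_{\gamma-1}],$$
and the pre-change duty cycle and transmission cost
$$\mathsf{PDC}_\ell=\limsup_{n}\frac{\mathbb E_\infty\sum_{k\le\tau\wedge n}S_{k,\ell}}{\mathbb E_\infty[\tau\wedge n]},\qquad \mathsf{PTC}_\ell=\limsup_{n}\frac{\mathbb E_\infty\sum_{k\le\tau\wedge n}M_{k,\ell}}{\mathbb E_\infty[\tau\wedge n]}. \tag{4}$$

In [1], the costs are defined with $n$ in place of $\tau\wedge n$. No lower bound involving the budgets can hold under that definition. A policy could ignore them until a remote deterministic time, stop by then, and be idle afterwards. The costs in (4) are the long-run rates of a network that is restarted after each false alarm. Our algorithm meets the budgets under both definitions.

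**Problem 3.1.** *Minimize $\mathsf{WADD}_\kappa$, or $\mathsf{CADD}_\kappa$, subject to $\mathsf{FAR}\le\alpha$ and to $\mathsf{PDC}_\ell\le\beta_j$, $\mathsf{PTC}_\ell\le\sigma_j$ for each sensor $\ell$ of type $j$.*

A policy that meets these constraints is *feasible*. The minimax delay for a profile is the infimum, over feasible policies, of the largest delay among subsets with that profile.

Let $a=|\log\alpha|$. In the following definitions, $j$ ranges over the types with $m_j\ge1$. Put
$$\lambda_j=\log\frac{L_j}{m_j},\qquad \mu_j=\log^+\frac{\beta_jm_j}a,\qquad s_j=\log^+\frac{\beta_j}{\sigma_j},$$
and let $\mu^*=\max_j\mu_j$ and $\beta_*=\min_j\beta_j$. Further, put
$$g_j(t)=(I_jt-\lambda_j)^+\,\mathbb I_{\{I_jt\ge s_j\}},\qquad R_j=\min_{0\le w\le\mu_j}N_j\big(\max\{s_j,\lambda_j-\mu_j+2w\},w\big).$$
The delay is governed by three times:
$$\begin{aligned}T_0&=\min\Big\{t\ge0:\sum_jm_jg_j(t)\ge a\Big\},\\ T_1&=\min\{R_j:\beta_jm_j\ge a\}\qquad(\min\emptyset=\infty),\\ T_2&=\min\Big\{t\ge0:\sum_j\big\lfloor m_j\min(1,\beta_jt)\big\rfloor g_j(t)\ge a\Big\}.\end{aligned}$$

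The time $T_0$ describes detection by typical affected sensors. Each gathers $I_jt$ nats, spends $\lambda_j$ of them on being identified, and may speak once $I_jt\ge s_j$. The time $T_2\ge T_0$ counts only the sensors that have had time to wake up.

The time $T_1$ describes detection by a fraction $e^{-w}$ of the awake affected sensors, namely those that pass a test of size $e^{-v}$. The condition $w\le\mu_j$ says that at least $a$ of them pass. The condition $v\ge\lambda_j-\mu_j+2w$ says that they shift the number of reports by $\sqrt a$ standard deviations. The condition $v\ge s_j$ is the transmission budget.

### B. The lower bound

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all network sizes, budgets, profiles and $\alpha\in(0,1)$, every feasible policy satisfies*
$$\mathsf{CADD}_\kappa\ge\min\Big\{\max\Big\{(1-\varepsilon)T_0,\frac{T_2}C\Big\},\ (1-\varepsilon)T_1-\varepsilon\mu^*,\ \frac1{C\alpha}\Big\}-C$$
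*for all but a fraction $\varepsilon$ of the subsets $\kappa$ with the given profile.*

*Proof.* Let $b=(4J+4)/\varepsilon^2$, and let $C_1\ge4$ be a large constant. Consider an integer $t$ such that $t$ and $a':=a-\log t$ are large, $(1+\varepsilon)t+\varepsilon\mu^*\le T_1$, and one of the following holds:
$$\text{(i)}\ \ (1+2\varepsilon)t<T_0,\qquad\qquad\text{(ii)}\ \ C_1t<T_2.$$
We will find $\gamma$ such that the average of $\mathbb P^\kappa_\gamma(\tau<\gamma+t\mid\tau\ge\gamma)$, over all $\kappa$ with the given profile, is at most $\varepsilon^2$. By Markov's inequality, $\mathsf{CADD}_\kappa\ge(1-\varepsilon)t$ for all but a fraction $\varepsilon$ of them. Taking the largest such $t$ proves the theorem with $3\varepsilon$ in place of $\varepsilon$. If there is no such $t$, the claimed bound is negative for large $C$.

*Step 1: choosing a window.* Define
$$c_k=\frac{\mathbb I_{\{\tau=k\}}}\alpha+\mathbb I_{\{\tau\ge k\}}\sum_{j=1}^J\frac1{L_j}\sum_{\ell\text{ of type }j}\Big(\frac{S_{k,\ell}}{\beta_j}+\frac{M_{k,\ell}}{\sigma_j}\Big).$$
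Feasibility gives $\mathbb E_\infty\sum_{k\le n}c_k\le(2J+1+o(1))\mathbb E_\infty[\tau\wedge n]$ as $n\to\infty$. Also $\tau\wedge(n+t)\le(1+t/n)(\tau\wedge n)$. So for all sufficiently large $n$,
$$\sum_{\gamma\le n}\mathbb E_\infty\sum_{k=\gamma}^{\gamma+t-1}c_k\le(2J+2)\,t\sum_{\gamma\le n}\mathbb P_\infty(\tau\ge\gamma).$$
Hence there is a window $W=\{\gamma,\dots,\gamma+t-1\}$ with $\mathbb P_\infty(\tau\ge\gamma)>0$ and $\mathbb E_\infty[\sum_{k\in W}c_k\mid\tau\ge\gamma]\le(2J+2)t$.

Let $\mathcal G$ consist of the data before $\gamma$ and *all* the coins. Its law is the same under $\mathbb P_\infty$ and under every $\mathbb P^\kappa_\gamma$. Given $\tau\ge\gamma$, with probability at least $1-\varepsilon^2/2$ we have
$$\mathbb E_\infty\Big[\sum_{k\in W}c_k\,\Big|\,\mathcal G\Big]\le bt. \tag{5}$$
Fix a value of $\mathcal G$ for which $\tau\ge\gamma$ and (5) holds. Write $P$ and $E$ for the conditional law and expectation without a change. It remains to show that, with a change at $\gamma$ and a uniformly random $\kappa$, the conditional probability of $\{\tau\in W\}$ is at most $\varepsilon^2/2$.

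*Step 2: the budgets inside the window.* By (5),
$$P(\tau\in W)\le bt\alpha=be^{-a'}\le1/4. \tag{6}$$
Let every sensor run to the end of $W$, regardless of $\tau$. Its first sampling time from $\gamma$ on is determined by $\mathcal G$. Call the sensor *awake* if this time lies in $W$, and let $\mathcal A_j$ be the set of awake sensors of type $j$. Let $u_\ell$ be the $P$-probability that sensor $\ell$ transmits in $W$. We claim that
$$|\mathcal A_j|\le4bt\beta_jL_j,\qquad\sum_{\ell\text{ of type }j}u_\ell\le4bt\sigma_jL_j. \tag{7}$$

By (6), an awake sensor takes a sample in $W$ no later than $\tau$ with probability at least $3/4$. With (5), this gives the first bound.

For the second, let $\rho$ be the first time from $\gamma$ on at which sensor $\ell$ transmits, and let $n\in W$. On $\{\rho\ge n\}$, the event $\{\tau<n\}$ coincides with an event determined by the other sensors, which are independent of $\rho$. Thus
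$$P(\tau<n\mid\rho=n)=P(\tau<n\mid\rho\ge n)\le\frac1{4P(\rho\ge n)}.$$
The times $n\in W$ with $P(\rho\ge n)\ge1/2$ carry mass at least $\min(u_\ell,1/2)\ge u_\ell/2$ under the law of $\rho$. So $P(\rho\in W,\ \rho\le\tau)\ge u_\ell/4$, and (5) gives the second bound.

*Step 3: a mixture over subsets.* The transcripts of the sensors in $W$ are independent, and they determine whether $\tau\in W$. Let $r_\ell$ be the likelihood ratio of the transcript of sensor $\ell$, affected against unaffected. It equals $1$ unless the sensor is awake. For a sensor of type $j$, data processing gives
$$Er_\ell^\theta\le e^{t(\theta-1)D_j(\theta)},\qquad\theta>1. \tag{8}$$

For each type with $m_j\ge1$, fix $m_j$ disjoint blocks of $B_j=\lfloor L_j/m_j\rfloor\ge e^{\lambda_j}/2$ sensors. Form $\kappa$ by choosing one sensor uniformly and independently from each block. Let $Q$ be the resulting law of the transcripts. Averaging over the choice of blocks makes $\kappa$ uniform, so it suffices to prove $Q(\tau\in W)\le\varepsilon^2/2$ for every choice.

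The ratio $dQ/dP$ is a product over blocks of the averages $\Lambda=B_j^{-1}\sum_{\ell\in\text{block}}r_\ell$. Take a small constant $\delta\in(0,1]$ with $D_j(1+\delta)\le(1+\varepsilon)I_j$ for all $j$. The Rényi divergence of order $1+\delta$ of $Q$ from $P$ is $\sum_j\mathcal D_j$, where $\mathcal D_j$ is the sum of $\delta^{-1}\log E\Lambda^{1+\delta}$ over the blocks of type $j$. Jensen's inequality, conditionally on $r_\ell$, gives
$$E\Lambda^{1+\delta}=\frac1{B_j}\sum_\ell E[r_\ell\Lambda^\delta]\le\frac1{B_j}\sum_\ell E\Big[r_\ell\Big(1+\frac{r_\ell-1}{B_j}\Big)^\delta\Big]. \tag{9}$$
By (8), this is at most $1+B_j^{-\delta}e^{\delta(1+\varepsilon)I_jt}$. Hence
$$\mathcal D_j\le m_j\big[((1+\varepsilon)I_jt-\lambda_j)^++2/\delta\big]. \tag{10}$$

Call a type with $m_j\ge1$ *quiet* if $(1+\varepsilon)t+\varepsilon\mu_j\le R_j$, and *loud* otherwise. Every type with $\beta_jm_j\ge a$ is quiet, by the choice of $t$. So a loud type has $\mu_j=0$, and (2) gives
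$$\max\{s_j,\lambda_j\}<(1+\varepsilon)I_jt\qquad\text{for loud }j. \tag{11}$$

*Step 4: quiet types.* We show that a quiet type satisfies $\mathcal D_j\le Cat\,e^{-ct}$. Drop the index $j$, and let $\varphi(r)=r\min\{r/B,(r/B)^\delta\}$.

If $u_\ell\le1/2$, let $F_\ell$ be the event that sensor $\ell$ transmits in $W$. Otherwise let $F_\ell$ be the whole space. In both cases $P(F_\ell)\le2u_\ell$. We have
$$r\big[(1+(r-1)/B)^\delta-1\big]\le\varphi(r\vee1).$$
Off $F_\ell$ the transcript is all silence, so $r_\ell\le1/(1-u_\ell)$ there. That event contributes at most $2u_\ell/B=2\varphi(1)P(F_\ell)$ to the mean of the left side. By (9) and $\log x\le x-1$,
$$\delta\mathcal D\le\frac3B\sum_{\ell\in\mathcal A}E[\varphi(r_\ell\vee1);F_\ell]\le48\,bt\beta m\int\varphi(e^z)\,\nu(dz), \tag{12}$$
where
$$\nu(\cdot)=\frac1{8bt\beta L}\sum_{\ell\in\mathcal A}P(F_\ell,\ \log^+r_\ell\in\cdot).$$
By (7) and (8),
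$$\nu[0,\infty)\le e^{-s},\qquad\int e^z\,d\nu\le1,\qquad\int e^{\theta z}\,d\nu\le e^{t(\theta-1)D(\theta)}.$$

For an integer $z\ge0$ with $\nu[z,\infty)=e^{-v}>0$, put $w=v-z$ and $y=w+(\lambda-z)^+$. The last three bounds imply
$$v\ge s,\qquad w\ge0,\qquad N(v,w)\le t,\qquad z\le tD(\theta_0)+\frac y{\theta_0-1}. \tag{13}$$

Let $x=\varepsilon(t+\mu)/(4C_0)$. We claim that $y\ge\mu+x$. If not, then $(w-x)^+\le\mu$ and $\lambda-\mu+2w\le v+x$. Using $(w-x)^+$ in the definition of $R$, and then Lemma 2.1(a), we would get
$$R\le N(v+x,(w-x)^+)\le(1+\varepsilon/2)t+\varepsilon(t+\mu)/4<(1+\varepsilon)t+\varepsilon\mu.$$
This is impossible for a quiet type.

The claim and the last bound in (13) give $y-2\delta z\ge\mu+ct$, provided that $\delta$ was chosen small enough. Since $B\ge e^\lambda/2$, the interval $[z,z+1)$ contributes to the integral in (12) at most
$$\varphi(e^{z+1})e^{-v}\le2e^2e^{-y+\delta z}\le2e^2e^{-\mu-ct-\delta z}.$$
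Summing over $z$ and using $\beta m\le ae^\mu$ proves $\mathcal D\le Cat\,e^{-ct}$. As $a\le a'(1+\log t)$ and $t$ is large,
$$\sum_{j\text{ quiet}}\mathcal D_j\le\varepsilon^2a'/12. \tag{14}$$

*Step 5: case (i).* For a loud type, (11) gives
$$G_j:=g_j((1+2\varepsilon)t)=(1+2\varepsilon)I_jt-\lambda_j\le3I_jt.$$
By (10), for large $t$,
$$\mathcal D_j\le m_j(G_j-\varepsilon I_jt+2/\delta)\le m_j\big((1-\varepsilon/6)G_j-\log t\big).$$
By (i), $\sum_{\text{loud}}m_jG_j<a$, so the loud types contribute at most $(1-\varepsilon/6)a'$. With (14), $\sum_j\mathcal D_j\le(1-\varepsilon/12)a'$. Hölder's inequality and (6) now give, for large $a'$,
$$Q(\tau\in W)\le\big(P(\tau\in W)\,e^{\sum_j\mathcal D_j}\big)^{\delta/(1+\delta)}\le\big(be^{-\varepsilon a'/12}\big)^{\delta/(1+\delta)}\le\varepsilon^2/2.$$

*Step 6: case (ii).* For a loud type, put $x_j=m_j\min(1,C_1\beta_jt)$. By (11), $g_j(C_1t)\ge C_1I_jt/2$. By (7), the expected number of awake sensors of type $j$ in $\kappa$ is at most $\min(m_j,8bt\beta_jm_j)$.

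If $x_j<1$, this number is at most $8b/C_1$. Treating all such types as unaffected changes $Q$ by at most $8bJ/C_1$ in total variation.

If $x_j\ge1$, the number is at most $16b\lfloor x_j\rfloor$. By convexity, the K-L divergence contributed by the type is at most
$$16b\lfloor x_j\rfloor I_jt\le32b\lfloor x_j\rfloor g_j(C_1t)/C_1.$$
By (ii), these terms sum to at most $32ba/C_1$. If such a type exists, (ii) also gives $t\le a$ for large $C_1$, and hence $a\le2a'$.

For quiet types the K-L divergence is at most $\mathcal D_j$. Data processing to the event $\{\tau\in W\}$, together with (6) and (14), gives
$$Q(\tau\in W)\le\frac{8bJ}{C_1}+\frac{(\varepsilon^2/12+64b/C_1)a'+\log2}{a'-\log b}.$$
This is at most $\varepsilon^2/2$ when $C_1$ and $a'$ are large. ∎

## IV. The DE-Censor-Count Algorithm

The algorithms of [1] censor by the height of a local statistic. However, reaching a given height quickly is much rarer before the change than reaching it at all. Our sensors therefore censor by a p-value, which accounts for both the height and the time taken.

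A *probe* is a log likelihood ratio started from zero in some slot. It is *live* until it first becomes negative. Its *age* is the number of observations it has used. Each probe draws an independent uniform variable $\omega$ on $(0,1)$ when it is launched. At a sensor of type $j$, a probe of age $r$ and value $z$ has p-value and *score*
$$U=\mathsf P_{0,j}(Z_r>z)+\omega\,\mathsf P_{0,j}(Z_r=z),\qquad V=-\log\big(r(r+1)U\big).$$
For fixed $r$, the event $\{U\le u\}$ is the Neyman–Pearson test of size $u$. Also $U\le e^{-z}$.

Let $h(x,y)=x\log(x/y)-x+y$ for $x>y$, and $h(x,y)=0$ otherwise. Let $\Gamma_J$ be a sum of $J$ independent standard exponential variables, and define $A_t$ by
$$\Pr(\Gamma_J\ge A_t)=\frac{\alpha}{2t(t+1)}.$$
Since $\Pr(\Gamma_J\ge x)\le e^{-x}(1+x)^{J-1}$, we have $A_t\le a+C\log(at)$ for $a\ge2$.

**Algorithm 4.1** (DE-Censor-Count). For every type, set $q_j=\beta_j/\mathsf E_{0,j}\tau_-$ and $s_j=\log^+(\beta_j/\sigma_j)$. Call the numbers $s_j+i$, $i=0,1,\dots$, the *levels* of type $j$. In slot $n$:

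1. Each sensor of type $j$ independently launches a probe with probability $q_j$. It takes the observation if it has a new or live probe, and updates all such probes.

2. The sensor transmits the age and $\lfloor V-s_j\rfloor$ of each live probe with $V\ge s_j$. If there is none, it stays silent.

3. For $t\le n$ and a level $v$, let $K_j(n,t,v)$ be the number of sensors of type $j$ that report a probe of age at most $t$ and score at least $v$. Let $u_j(t,v)$ be the $\mathbb P_\infty$-probability that a given sensor is counted. The fusion center forms
$$\Psi_j(n,t)=\max_{i\ge0}\Big[h\big(K_j(n,t,s_j+i),\,L_ju_j(t,s_j+i)\big)-\log\big((i+1)(i+2)\big)\Big]^+.$$

4. It stops if $\sum_j\Psi_j(n,t)\ge A_t$ for some $t\le n$.

The constants $u_j(t,v)$ do not depend on $n$ and can be tabulated in advance. The algorithm uses neither $\kappa$ nor its profile.

## V. Asymptotic Optimality of the DE-Censor-Count Algorithm

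We first bound the time an affected sensor needs to start a probe that survives.

**Lemma 5.1.** *Fix $\eta\in(0,1/4)$, and let $t\ge g$ be integers, with $g$ large depending on $\eta$. Consider $t+g$ consecutive post-change slots at an affected sensor of type $j$. With probability at least $(1-\eta)(1-e^{-p_jq_jg/4})$, some probe launched in these slots is live in the last one and has score at least $(1-2\eta)I_jt$.*

*Proof.* Call a slot *good* if the log likelihood ratio started there never becomes negative, and is at least $(1-\eta)I_jr$ at every age $r\ge r_0$. By the strong law, we can choose $r_0$ so that a slot is good with probability at least $p_j/2$. By the ergodic theorem, at least $p_jg/4$ of the first $g$ slots are good with probability at least $1-\eta$.

The launches are independent of the data, so one of these slots then launches a probe with probability at least $1-e^{-p_jq_jg/4}$. In the last slot its age $r$ exceeds $t$. Its score is at least $(1-\eta)I_jr-\log(r(r+1))\ge(1-2\eta)I_jt$. ∎

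**Theorem 5.1.** *DE-Censor-Count is feasible, and it also meets the budgets as defined in [1]. For each $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all network sizes and budgets, all $\alpha\le1/C$, and every nonempty $\kappa$,*
$$\mathsf{WADD}_\kappa\le\min\Big\{(1+\varepsilon)T_0+\frac C{\beta_*},\ \ (1+\varepsilon)T_1+\varepsilon\mu^*,\ \ CT_2\Big\}+C.$$

*Proof.* *Budgets.* Charge each sample and message to the launch slot of a probe that causes it. Under $\mathbb P_\infty$, the probe launched in slot $k$, if any, requests on average $q_j\mathsf E_{0,j}\tau_-=\beta_j$ observations. Its mean number of reports is at most
$$q_j\sum_{r\ge1}\frac{e^{-s_j}}{r(r+1)}=q_je^{-s_j}\le\sigma_j.$$
Both counts are independent of $\mathcal F_{k-1}$, which contains $\{\tau\ge k\}$. Summing over $k\le\tau\wedge n$ bounds the costs in (4). Summing over $k\le n$ bounds those of [1]. The same calculation gives
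$$u_j(t,v)\le q_je^{-v}\le\beta_je^{-v}. \tag{15}$$

*False alarms.* Under $\mathbb P_\infty$, each count $K$ is binomial. Chernoff's bound gives $\mathbb P_\infty(h(K,\mathbb E_\infty K)\ge x)\le e^{-x}$ for $x>0$. A union bound over $i$ gives $\mathbb P_\infty(\Psi_j\ge x)\le e^{-x}$. The types are independent, so $\sum_j\Psi_j$ is stochastically dominated by $\Gamma_J$. A union bound over $t$ yields $\mathbb P_\infty(\tau=n)\le\alpha/2$. Thus $\mathbb E_\infty\tau\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha$.

*Reduction to one window.* The statistic $\Psi_j(n,t)$ depends only on the data and coins of the last $t$ slots. Split the time from $\gamma$ on into windows of equal length $t$. The events that a window ends with $\sum_j\Psi_j(n,t)\ge A_t$ are i.i.d. and independent of $\mathcal F_{\gamma-1}$. If they have probability at least $\zeta$, then
$$\mathsf{WADD}_\kappa\le t/\zeta. \tag{16}$$
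All levels used below are at most $Ct$. So a window succeeds if a sum of values of $h$, at most one for each type, is at least
$$a+C\log(at). \tag{17}$$
We may assume that $\varepsilon<1/2$, and it suffices to prove the bounds with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

*The bound in $T_0$.* Let $\eta=\varepsilon^2/(20J)$, $g=\lceil C_2/\beta_*\rceil$ and $t=\lceil(1+\varepsilon)T_0\rceil+g$, with $C_2$ large. Use windows of length $t+g\le2t$. Consider the types with $m_j\ge1$ and $g_j(T_0)>0$. For each, let $v_j$ be the largest level not exceeding $(1-2\eta)I_jt$. It exists because $s_j\le I_jT_0$.

By Lemma 5.1, an affected sensor fails to be counted at level $v_j$ with probability at most $2\eta$. By Markov's inequality, with probability at least $1-\varepsilon$, all these types have $K_j\ge(1-\varepsilon/10)m_j$. Since $h(x,y)\ge x(\log(x/y)-1)$, (15) then gives
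$$\begin{aligned}h(K_j,L_ju_j)&\ge(1-\varepsilon/10)\,m_j\big((1-2\eta)I_jt-\lambda_j-3\big)\\&\ge(1-\varepsilon/10)\,m_j\big(g_j(T_0)+\varepsilon I_jt/4\big)\\&\ge m_jg_j(T_0)+\varepsilon m_jI_jt/8.\end{aligned}$$
Over these types, $\sum_jm_jI_jt\ge\sum_jm_jg_j(T_0)\ge a$. So the values of $h$ sum to at least $a+c(a+t)$, which exceeds (17). Now apply (16) with $\zeta=1-\varepsilon$.

*The bound in $T_1$.* Suppose that $T_1<\infty$. Take a type and a value $w\le\mu$ that attain it, and drop the index $j$. Then $\beta m=ae^\mu$. Let $v_0=\max\{s,\lambda-\mu+2w,w\}$. By (2), $N(v_0,w)=T_1$. With $C_3$ large, put
$$t=\Big\lceil\frac{(1+\varepsilon)T_1+\varepsilon\mu+C_3}{1-\varepsilon}\Big\rceil,\qquad x=\frac{\varepsilon It}2.$$
By (2) and Lemma 2.1(b), $\pi_t(e^{-v_0-x})\ge e^{-w}/2$. Let $v$ be the smallest level that is at least $v_0+x/2$. Then $v\le Ct$ by (2), and $e^{-v}/(t(t+1))\ge e^{-v_0-x}$.

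Consider a probe launched in the first slot of the window at an affected sensor. Given $\omega$, being live at age $t$ and having $U\le e^{-v_0-x}$ are both increasing events in its independent increments. By Harris's inequality [23], such events are nonnegatively correlated. So the sensor is counted at level $v$ with probability
$$\pi\ge qp\,e^{-w}/2.$$
An unaffected sensor is counted with probability $u\le qe^{-v}\le\pi/2$, because $v\ge w+x/2$ and $t$ is large.

Put $\bar K=Lu$ and $\Delta=m\pi/4$. The count $K$ has mean at least $\bar K+2\Delta$ and variance at most $\bar K+4\Delta$. Moreover,
$$\Delta\ge ca\,e^{\mu-w}\ge ca,\qquad\frac{\Delta^2}{\bar K}\ge ca\,e^{\mu-\lambda-2w+v}\ge ca\,e^{x/2}.$$
By Chebyshev's inequality, $K\ge\bar K+\Delta$ with probability at least $1-C/a$. This is at least $1-\varepsilon$ for small $\alpha$.

The inequality $\log(1+y)\ge2y/(2+y)$, $y\ge0$, gives $h(\bar K+\Delta,\bar K)\ge\frac\Delta2\log(1+\Delta/\bar K)$. The function $\Delta\log(1+Y/\Delta)$ increases in both $\Delta$ and $Y$. Taking $Y=\Delta^2/\bar K$, we obtain on the event above
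$$h(K,\bar K)\ge\frac{ca}2\log(1+e^{x/2})\ge\frac{c\,\varepsilon I}{8}\,at.$$
For large $t$ this exceeds (17), and (16) applies with $\zeta=1-\varepsilon$.

*The bound in $T_2$.* Use Lemma 5.1 with $\eta=1/8$ and $g=t=\lceil C_4(T_2+1)\rceil$. The other constants in this part do not depend on $C_4$. Let $n_j=\lfloor m_j\min(1,\beta_jT_2)\rfloor$, and consider the types with $n_jg_j(T_2)>0$. They satisfy $\max\{s_j,\lambda_j\}\le I_jT_2$ and $\sum_jn_jI_jT_2\ge a$.

Let $v_j$ be the largest level not exceeding $3I_jt/4$. The number of affected sensors counted at this level is binomial, with mean at least $cm_j\min(1,\beta_jt)\ge cn_j\ge c$. By the Paley–Zygmund inequality and independence, all these numbers reach half their means with probability at least a positive constant.

On that event $K_j\ge c\max\{n_j,\beta_jm_j\}$, so (15) gives
$$h(K_j,L_ju_j)\ge K_j(v_j-\lambda_j-C)\ge cn_jI_jt.$$
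The sum is at least $c(C_4a+t)$, which exceeds (17) for large $C_4$. Apply (16) to windows of length $2t$. ∎

Theorems 3.1 and 5.1 together give the main result.

**Corollary 5.1.** *Let $T=\min\{T_0,T_1\}$. Consider any sequence of network sizes, profiles, budgets and false alarm rates such that*
$$\alpha\to0,\qquad T\to\infty,\qquad\alpha T\to0,\qquad\mu^*=O(T),$$
*and such that either $\beta_*T\to\infty$ or $T_1\le T_0$. Then the minimax $\mathsf{WADD}$ and $\mathsf{CADD}$ are both $T(1+o(1))$, and DE-Censor-Count attains this value. The lower bound applies even to policies designed for the true profile.*

For a fixed network, give each sensor its own type. Then each profile is a single subset and $\lambda_j=0$. For small $\alpha$ we have $\mu^*=0$, $T_1=\infty$ and $T_0=a/\sum_{\ell\in\kappa}I_\ell$. This is the limit in Theorem 2.1. The proofs of feasibility and of the bound in $T_0$ do not use $D(\theta_0)<\infty$. With the lower bound of [5], this special case therefore needs no assumption beyond those of [1].

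The condition $\alpha T\to0$ excludes problems in which simply stopping at time $\lceil1/\alpha\rceil$ is competitive. The condition $\mu^*=O(T)$ holds whenever $T$ is at least of the order of the logarithm of the network size. With no condition on the duty cycles, the two theorems still show that the minimax delay has order $\min\{T_1,T_2\}$, up to an additive $\varepsilon\mu^*+C$, as long as this minimum is $O(1/\alpha)$.

## VI. Numerical Results

The numbers in this section are evaluations of proved limits, not simulations. Take one type of sensor, with $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\vartheta,1)$. Then $I=\vartheta^2/2$ and $D(\theta)=\theta I$, so (1) gives
$$N(v,w)=\big((\sqrt v-\sqrt w)^+\big)^2/I.$$

Suppose that $\beta m\ge a$, and let $d=\lambda-\mu$. The function $\sqrt{\max\{s,d+2w\}}-\sqrt w$ decreases up to $w=\frac12\max\{d,s-d\}$ and increases afterwards. Hence
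$$T=\frac1I\Big(\big(\sqrt{\max\{s,d+2w^*\}}-\sqrt{w^*}\big)^+\Big)^2,\qquad w^*=\min\Big\{\mu,\ \tfrac12\max\{d,s-d\}\Big\}. \tag{18}$$

For $s=0$, this equals $(\lambda-\mu)/(2I)$ when $\mu\le\lambda\le3\mu$, and $(\sqrt{\lambda+\mu}-\sqrt\mu)^2/I$ when $\lambda\ge3\mu$. With $\beta=1$, and with $m$ and $a$ powers of $L$, these are Chan's constants [11].

For $d>0$, the transmission budget leaves (18) unchanged exactly when $s\le\min\{2d,\lambda+\mu\}$. In the range $\lambda\ge3\mu$ this condition reads $\sigma L\ge|\log\alpha|$. There, $|\log\alpha|$ messages per slot from the whole network are as good, to first order, as unlimited communication.

We now compare the algorithms when the whole network may send one message per slot on average.

**Proposition 6.1.** *Fix $\beta$ and $\xi\in(0,1)$. Let $m=\lceil L^\xi\rceil$ and $\alpha=\sigma=1/L$, and let $L\to\infty$. The minimax delay, attained by DE-Censor-Count, is asymptotic to $(1-\sqrt\xi)^2(\log L)/I$.*

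*Consider DE-Censor-Max or DE-Censor-Sum with fixed, finite DE-CuSum parameters common to all sensors, and with any thresholds that meet the transmission budget as defined in [1]. Then*
$$\mathsf{CADD}_\kappa\ge\big((\sqrt{1+\xi}-\sqrt\xi)^2-o(1)\big)\frac{\log L}I.$$

*Proof.* In (18), both $s$ and $d+2w^*$ are asymptotic to $\log L$, and $w^*\sim\xi\log L$. Corollary 5.1 gives the first statement.

By the renewal formula for $\mathsf{PTC}$ in [1], a sensor with local threshold $x$ transmits at a rate at least a constant times $\mathsf P_0(\tau_->n,\ Z_n>x)$, for any $n$. Fix $\eta>0$ and take $n=\lceil(1+\eta)x/I\rceil$. By a change of measure, this probability is at least
$$e^{-(1+2\eta)x}\,\mathsf P_1\big(\tau_-=\infty,\ x<Z_n\le(1+2\eta)x\big).$$
The last factor tends to $p$ as $x\to\infty$, and the transmission rate is nonincreasing in $x$. So the budget forces every local threshold to be at least some $x=(1-o(1))\log L$.

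Fix $0<\rho<(\sqrt{1+\xi}-\sqrt\xi)^2$, so that $\chi:=(1-\rho)^2/(4\rho)>\xi$. Let $t=\lfloor\rho(\log L)/I\rfloor$. For $r\le t$,
$$\mathsf P_1(Z_r>x)\le e^{-(x-It)^2/(4It)}=L^{-\chi+o(1)},\qquad\mathsf P_0(Z_r>x)\le e^{-x}\,\mathsf P_1(Z_r>x).$$
The DE-CuSum statistic never exceeds the CuSum statistic of the same data [1], [2]. So, for $\gamma=1$, the probability that any sensor transmits by time $t$ is at most
$$t^2(m+Le^{-x})L^{-\chi+o(1)}\to0.$$
Neither algorithm stops before a transmission. ∎

The table gives these delays in units of $(\log L)/I$. The ratio tends to infinity as $\xi\to1$.

| $\xi$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| DE-Censor-Count (optimal) | 0.468 | 0.250 | 0.0858 | 0.0179 | 0.00263 |
| DE-Censor-Max or Sum (lower bound) | 0.537 | 0.382 | 0.268 | 0.209 | 0.185 |
| Ratio | 1.15 | 1.53 | 3.12 | 11.6 | 70.1 |

## VII. Conclusions

We extended the optimality theorem of [1] from a fixed network with fixed budgets to bounds that are uniform in the network size, the number of affected sensors, and both budgets. Under the conditions of Corollary 5.1, the minimax delay is asymptotic to $\min\{T_0,T_1\}$. It is attained by censoring on p-values and counting the reports, whereas censoring on the DE-CuSum statistic can lose an arbitrarily large factor.

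Some questions remain open. When $T_0<T_1$ and $\beta_*T_0$ is bounded, we have only the order of the delay. The lower bound needs a finite Rényi divergence of some order above one, and it does not cover feedback from the fusion center. We have not studied second-order terms.
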